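\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\SN}{\mathbb S_N}
\newcommand{\BJ}{\mathbf J}
\newcommand{\bx}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\bs}{{\boldsymbol\sigma}}
\newcommand{\vt}{\vartheta}
\newcommand{\CP}{\mathsf{CP}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sD}{\mathsf D}
\newcommand{\sM}{\mathsf M}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\st}{\mathsf t}
\newcommand{\TW}{\mathrm{TW}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title[Melting of a spherical spin glass state]
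{Tracy--Widom law for the melting of a slowly heated state\\ of the pure spherical spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Langevin dynamics of the pure spherical $p$-spin model, $p\ge3$, started in equilibrium on the band around a typical critical point below the threshold energy. The inverse temperature is lowered at a speed $r_N\to0$ with $Nr_N\to v\in(0,\infty]$. We prove that the overlap with the critical point follows the TAP branch to its spinodal end. There it converges, on the time scale $r_N^{-1/3}$, to a Riccati diffusion, and it drops by a small macroscopic amount when this diffusion explodes. For $v<\infty$, the inverse temperature at the drop has Tracy--Widom fluctuations of order $N^{-2/3}$, with Dyson index proportional to $v$. The same holds, around the Barrat--Burioni--M\'ezard temperature, for a sample from the Gibbs measure at sufficiently low temperature. The main tool is a corrector for finite spherical mixtures without external field, valid throughout their dynamical high temperature phase.
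\end{abstract}

\maketitle

\section{Introduction}

A glass prepared in a deep energy well can be heated far above the temperature at which it ceases to be the equilibrium phase. In mean-field theory it survives up to a spinodal temperature, which depends on the depth of the well \cite{BBM,KPV}. We determine how the dynamics leaves the well at that temperature. For the slowest heating that we consider, this happens on a time scale $N^{1/3}$. That scale is beyond the limiting equations for correlation and response, which hold at bounded times \cite{BDG,DS,DS2}, and far below the exponential times seen by barrier estimates \cite{BJ,GJ}.

Fix $p\ge3$. Let $H_\BJ$ be the centered Gaussian field on the sphere $\SN\subset\R^N$ of radius $\sqrt N$ with covariance $N(\langle\bx,\bx'\rangle/N)^p$. For a schedule $t\mapsto\beta_t$, let $\bx_t$ be the diffusion on $\SN$ with generator
\begin{equation}\label{eq:gen}
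L_{\beta_t}=\tfrac12\Delta-\beta_t\langle\nabla H_\BJ,\nabla\,\cdot\,\rangle,
\end{equation}
all derivatives being spherical. This is the normalization of \cite{DS}: at constant $\beta$ the Gibbs measure $\mu_\beta\propto e^{-2\beta H_\BJ}d\bx$ is reversible.

Dembo and Subag \cite{DS} started the dynamics near a critical point $\bs\in\SN$. They conditioned the disorder on
\[
\CP(E,\bs):=\{H_\BJ(\bs)=-NE,\ \nabla H_\BJ(\bs)=0\}
\]
and derived closed equations, at bounded times, for the limit of the overlap $q_N(t):=\langle\bx_t,\bs\rangle/N$ together with correlation and response. Put $\kappa:=\sqrt{p(p-1)}$, and let $E$ exceed the threshold $E_\infty:=2\kappa/p$. Define $y\in(0,1)$ by $y+1/y=pE/\kappa$, and set
\begin{equation}\label{eq:spinodal}
w(q):=2\kappa q^{p-2}(1-q^2),\qquad q_+:=\sqrt{1-2/p},\qquad \beta_+:=\frac{y}{w(q_+)}.
\end{equation}
For $\beta\ge\beta_+$, the equation $\beta w(q)=y$ has a unique root $q_\star(\beta)$ in $[q_+,1)$. This is the Thouless--Anderson--Palmer (TAP) branch of $\bs$. For $\beta<\beta_+$ there is no root in $(0,1)$. The analysis of \cite[Section 2]{DS} predicts that the dynamics can settle at overlap $q_\star(\beta)$, without aging, when $\beta>\beta_+$.

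Write $-E_0$ for the limiting ground state energy per site. At $E=E_0$, the temperature $1/(2\beta_+)$ is that of Barrat, Burioni and M\'ezard \cite{BBM}. Below it, and for $p\ge4$, Ben Arous and Jagannath \cite{BJ} proved that exponentially many bands have exponentially long exit times. At low temperature the Gibbs measure is carried by such bands \cite{S2}, and \cite{DS2} studies relaxation within a band, at bounded times, in generic mixtures. We know of no rigorous result on the dynamics at the spinodal.

We start from equilibrium in the state of $\bs$. For $\beta_0>\beta_+$, let $\mu_{\beta_0}^\bs$ be $\mu_{\beta_0}$ conditioned on the band
\begin{equation}\label{eq:band}
\big\{\bx\in\SN:\ |\langle\bx,\bs\rangle/N-q_\star(\beta_0)|\le N^{-1/2}\log N\big\}.
\end{equation}
The limit involves one constant that is not in closed form. It is a deterministic friction coefficient $\Gamma=\Gamma(p,E)\in(1,\infty)$, given by \eqref{eq:Gamma} and the variational formula \eqref{eq:Qvar}. Set
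\begin{equation}\label{eq:consts}
\sa:=\Big(\frac{p(p-2)(1-y^2)^2}{8\Gamma^2\beta_+}\Big)^{1/3},\qquad
\mathsf c:=\frac{p\sqrt{p(p-2)}\,(1-y^2)}{4\Gamma\sa},\qquad
\alpha:=\frac{4\Gamma v}{p\beta_+}.
\end{equation}
We heat at a speed $r=r_N$ such that
\begin{equation}\label{eq:rate}
r\to0,\qquad Nr\to v\in(0,\infty].
\end{equation}
The heating may be stopped inside the critical window. For $h\in[-\infty,\infty)$ we take
\begin{equation}\label{eq:schedule}
\beta_t:=\max\{\beta_0-rt,\ \beta_++h\,r^{2/3}/\sa\},\qquad t_+:=(\beta_0-\beta_+)/r .
\end{equation}
The limiting object is the Riccati diffusion
\begin{equation}\label{eq:riccati}
dX_s=\big(\max\{-s,h\}-X_s^2\big)ds+\frac{2}{\sqrt\alpha}\,dB_s ,
\end{equation}
which enters from $+\infty$ at time $-\infty$ (see Lemma \ref{lem:riccati}). Let $\zeta\in(-\infty,\infty]$ be the time at which it explodes to $-\infty$. As in \cite{RRV}, $\TW_\alpha$ is the law of minus the lowest Dirichlet eigenvalue of $-\partial_x^2+x+\frac{2}{\sqrt\alpha}B'_x$ on $(0,\infty)$. This is the Tracy--Widom law of Dyson index $\alpha$. For $\alpha=\infty$ there is no noise, and $\TW_\infty$ is the point mass at the first zero $-2.338\ldots$ of the Airy function.

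\begin{theo}\label{thm:main}
Fix $p\ge3$, $E>E_\infty$, $\beta_0>\beta_+$ and $h\in[-\infty,\infty)$, and assume \eqref{eq:rate}. Let $E_N\to E$. Condition $\BJ$ on $\CP(E_N,\bs)$, and evaluate $\beta_+$, $q_\star$, $\sa$ and $\mathsf c$ at $E_N$. Draw $\bx_0$ from $\mu^\bs_{\beta_0}$ and use the schedule \eqref{eq:schedule}. There is $\eta_\star=\eta_\star(p,E,\beta_0)>0$ such that the following hold for every fixed $\eta\in(0,\eta_\star]$ and the melting time
\[
\tau:=\inf\{t:\ q_N(t)\le q_+-\eta\}.
\]
\begin{enumerate}
\item[(a)] $\sup\{|q_N(t)-q_\star(\beta_t)|:\ t\le t_+-r^{-2/5}\}\to0$ in probability.
\item[(b)] $\sa r^{1/3}(\tau-t_+)$ converges in law to $\zeta$. For every $R>0$, the process
\[
s\mapsto\mathsf c\,r^{-1/3}\big[q_N\big(t_++s\,r^{-1/3}/\sa\big)-q_+\big],
\]
stopped on reaching $-R$, converges in law, locally uniformly, to $X$ stopped at the same level.
\item[(c)] If $h=-\infty$, then $\sa\,r^{-2/3}(\beta_\tau-\beta_+)$ converges in law to $\TW_\alpha$.
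\end{enumerate}
In (b) and (c), the conditional laws given $(\BJ,\bx_0)$ converge in probability to the same limits.
\end{theo}

\begin{remark}
For $v<\infty$ the critical window has width $N^{-2/3}$ in temperature and $N^{-1/3}$ in overlap. If moreover $h$ is finite, then $\zeta<\infty$ almost surely by Feller's test. So a state held at a constant temperature in the window has a lifetime of order $N^{1/3}$. For $v=\infty$ the speed may vanish arbitrarily slowly, and (c) gives a deterministic superheating of order $r^{2/3}$. By the last assertion of the theorem, the Tracy--Widom law is created by the thermal noise alone. It does not come from the spectral edge of the Hessian of $H_\BJ$.
\end{remark}

The next theorem removes the conditioning. The band of a critical point $\bs$ is understood as \eqref{eq:band} at its own energy $E_\bs:=-H_\BJ(\bs)/N$.

\begin{theo}\label{thm:uncond}
Consider the unconditioned model with $p\ge3$. Assume \eqref{eq:rate}, let $\beta_t=\beta_0-rt$, and fix $\eta>0$ small enough.
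\begin{enumerate}
\item[(a)] Let $E\in(E_\infty,E_0)$ and $\beta_0>\beta_+(E)$. Choose $\bs$ uniformly among the critical points with $E_\bs\ge E$, and draw $\bx_0$ from $\mu^\bs_{\beta_0}$. Then $\sa\,r^{-2/3}(\beta_\tau-\beta_+(E_\bs))$ converges in law to $\TW_\alpha$.
\item[(b)] Let $\beta_0$ be large enough, depending on $p$, and draw $\bx_0$ from the Gibbs measure $\mu_{\beta_0}$. With probability tending to one, $\bx_0$ lies in the band of some critical point. Let $\bs$ be the deepest such point. Then $\sa\,r^{-2/3}(\beta_\tau-\beta_+)$ converges in law to $\TW_\alpha$, where $\beta_+$, $\sa$ and $\alpha$ are evaluated at $E_0$.
\end{enumerate}
\end{theo}

One may also start at the critical point, or uniformly on a nearby sub-sphere as in \cite{DS}, if the system first rests briefly at low temperature.

\begin{prop}\label{prop:start}
Fix $p\ge3$ and $E>E_\infty$, and condition on $\CP(E_N,\bs)$ with $E_N\to E$. There is $q_o<1$ such that the following holds for all large enough $\beta_0$. Run the dynamics at the constant value $\beta_0$ for time $\log^2N$. Then the total variation distance between its law and $\mu^\bs_{\beta_0}$ tends to zero in probability, uniformly over starting points whose overlap with $\bs$ is at least $q_o$.
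\end{prop}

\begin{remark}
We do not treat sudden changes of temperature, speeds $r\ll1/N$, or the evolution after time $\tau$. The theorems are for pure models, where the center of the state stays on the ray of $\bs$ as the temperature changes.
\end{remark}

The exponents $1/3$ and $2/3$ are those of a noisy saddle-node bifurcation \cite{BG}. They are known at the spinodal of the mean-field Potts model \cite{CDL}, where the order parameter is itself a Markov chain. The link between the Riccati diffusion and $\TW_\alpha$ is due to Ram\'irez, Rider and Vir\'ag \cite{RRV}.

The difficulty here is that $q_N$ is far from Markov. When $r\asymp1/N$, its mean drift in the window is of order $N^{-2/3}$, while the force exerted by the other $N-2$ coordinates fluctuates at the larger order $N^{-1/2}$. These coordinates form a mixed spherical spin glass, which is not at a perturbatively high temperature. Huang, Mohanty, Rajaraman and Wu \cite{HMRW} proved weak Poincar\'e inequalities for such mixtures, with stretched exponential errors. We need more, since we must identify the limiting friction and then follow the path until it is exponentially atypical for the local equilibrium.

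We remove the fluctuating force by a corrector, in the spirit of Kipnis and Varadhan \cite{KV}. It is a sum of Wick polynomials in the disorder indexed by trees. Similar expansions are used for iterative algorithms \cite{JP}. Two estimates make the construction work. The first is a spectral gap for the action of the generator on trees, valid up to the dynamical transition. Its proof uses the scalar recursion that governs reconstruction on trees, whose relevance to relaxation times is familiar from \cite{MS}. The second bounds the moments of graph polynomials up to orders proportional to $N$, with constants that are only polynomial in the degree.

Section \ref{sec:tap} describes the TAP branch and the diffusion \eqref{eq:riccati}. In Section \ref{sec:main} we prove Theorem \ref{thm:main} from Proposition \ref{prop:corr}, which supplies the corrector and is proved in Section \ref{sec:corr}. Section \ref{sec:crit} contains the proofs of Theorem \ref{thm:uncond} and Proposition \ref{prop:start}.

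The constants $c,C$ may change from line to line. They do not depend on $N$ and are locally uniform in $E$, so in Sections \ref{sec:tap}--\ref{sec:corr} we write $E$ for $E_N$. We write w.h.p.\ for ``with probability tending to one''.

\section{The TAP branch and the limiting diffusion}\label{sec:tap}

Write $\bx=\cos\vt\,\bs+\sqrt N\sin\vt\,u$, where $u$ is a unit vector of $\bs^\perp\cong\R^{N-1}$. Expand the polynomial $H_\BJ$ by its degree in $u$, as in \cite{S2}. The terms are independent, and $\CP(E,\bs)$ fixes those of degree zero and one. The conditioned field is therefore
\begin{equation}\label{eq:polar}
\begin{aligned}
-2\beta H_\BJ(\bx)&=2\beta NE\cos^p\vt+\sqrt N\sum_{k=2}^p\gamma_k\langle J_k,u^{\otimes k}\rangle,\\
\gamma_k=\gamma_k(\beta,\vt)&:=2\beta\tbinom pk^{1/2}\cos^{p-k}\vt\,\sin^k\vt .
\end{aligned}
\end{equation}
Here the $J_k$ are independent $k$-tensors on $\R^{N-1}$ with i.i.d.\ standard Gaussian entries. From now on $\BJ=(J_2,\ldots,J_p)$.

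For any $\gamma\in\R^{p-1}$, and with $du$ the uniform law, define the planted probability measure
\begin{equation}\label{eq:planted}
\pi_\gamma(du,d\BJ):=\exp\Big(\sqrt N\sum_k\gamma_k\langle J_k,u^{\otimes k}\rangle-\frac N2|\gamma|^2\Big)du\,\P(d\BJ).
\end{equation}
Under $\pi_\gamma$, the vector $u$ is uniform, and the tensors $W_k:=J_k-\sqrt N\gamma_ku^{\otimes k}$ are standard Gaussian and independent of $u$. Set $V_k:=\langle W_k,u^{\otimes k}\rangle$. With $\xi_\gamma(t):=\sum_k\gamma_k^2t^k$, the dynamical high temperature phase is the open set
\[
\mathcal G:=\Big\{\gamma:\ \sup_{0<t\le1}\frac{(1-t)\,\xi_\gamma'(t)}{t}<1\Big\}.
\]
The TAP free energy is
\[
F_\beta(\vt):=2\beta E\cos^p\vt+\tfrac12|\gamma(\beta,\vt)|^2+\log\sin\vt .
\]
Primes on $F$ and $\gamma$ denote derivatives in $\vt$. Let $\vt_+:=\arccos q_+$. Put $\vt_\star(\beta):=\arccos q_\star(\beta)$ for $\beta\ge\beta_+$, and $\vt_\star(\beta):=\vt_+$ otherwise. Throughout, $\delta:=\beta-\beta_+$.

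\begin{lem}\label{lem:tap}
There is $c_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For $\beta\in(\beta_+,\beta_0]$ we have $F'_\beta(\vt_\star)=0$ and $\vt_+-\vt_\star\asymp\sqrt\delta$. Moreover $F''_\beta\le-c\sqrt\delta$ on the tube $|\vt-\vt_\star|\le c_0\sqrt\delta$.
\item[(b)] For small $\rho$, if $|\vt-\vt_+|\le\rho$ and $|\delta|\le\rho^2$, then
\[
F_\beta'(\vt)=\sqrt{(p-2)/2}\;(1-y^2)\big[p(\vt-\vt_+)^2-\delta/\beta_+\big]+O(\rho^3).
\]
\item[(c)] On the tubes of (a), and near $(\beta_+,\vt_+)$, the vector $\gamma(\beta,\vt)$ stays in a compact subset of $\mathcal G$.
\end{enumerate}
\end{lem}

\begin{proof}
With $q=\cos\vt$ we have $|\gamma|^2=4\beta^2(1-pq^{2p-2}+(p-1)q^{2p})$. Differentiating gives
\[
F_\beta'(\vt)=\cot\vt\;(z-y)(z-1/y),\qquad z:=\beta w(\cos\vt).
\]
The function $\log w(\cos\vt)$ is strictly concave on $(0,\pi/2)$. Its maximum is at $\vt_+$, where its second derivative is $-2p$ and $\cot^2\vt_+=(p-2)/2$. This gives (b). It also gives $\vt_+-\vt_\star\asymp-F''_\beta(\vt_\star)\asymp\sqrt\delta$, and (a) follows because $F'''$ is bounded near the branch.

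For $\vt\le\vt_+$ and $t\in[0,1)$,
\[
\xi_\gamma''(t)=z^2(1+t\tan^2\vt)^{p-2}\le z^2e^{2t}\le z^2(1-t)^{-2}.
\]
On the branch $z=y$, so $\xi'_\gamma(t)\le y^2t/(1-t)$ there. The branch is compact and $\mathcal G$ is open, so (c) holds for small $c_0$.
\end{proof}

We will use the following confinement property twice. Let $M$ be a continuous martingale with $d[M]_s\le C\,ds$. Let $\mathcal R_L$ be the event that $|M_{s'}-M_s|\le\sqrt{|s|}/100$ whenever $s\le s'\le\min\{s+1,-L\}$. By the exponential martingale inequality, $\P(\mathcal R_L)\ge1-Ce^{-cL}$. Suppose that
\begin{equation}\label{eq:confine}
dX_s=(-s-X_s^2+e_s)\,ds+dM_s,\qquad |e_s|\le1 .
\end{equation}
For large $L$, on $\mathcal R_L$ and before time $-L$, the ratio $X_s/\sqrt{|s|}$ cannot cross $[\frac14,\frac12]$ or $[\frac12,\frac34]$ downwards, nor $[\frac32,2]$ upwards. Indeed, a drift of size at least $|s|/3$ opposes such a crossing. The martingale increment over the crossing, or over its last unit of time if it lasts longer, would then violate $\mathcal R_L$.

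\begin{lem}\label{lem:riccati}
Let $X^\ell$ solve \eqref{eq:riccati} from any value in $[\frac12\sqrt\ell,\infty]$ at time $-\ell$. As $\ell\to\infty$, these solutions and their explosion times converge almost surely to limits $(X,\zeta)$, uniformly in the initial values. The convergence of paths is locally uniform on $(-\infty,\zeta)$. If $h=-\infty$, then $-\zeta$ has law $\TW_\alpha$.
\end{lem}

\begin{proof}
Almost surely $\mathcal R_L$ holds for some large $L$, and then all these solutions stay positive until time $-L$. The difference $\Delta\ge0$ of two of them, started before time $-\ell$, satisfies $\dot\Delta\le-\Delta^2$. So $\Delta(-L)\le1/(\ell-L)$.

A solution of \eqref{eq:riccati} has the form $\dot\psi/\psi$, where $\psi$ solves the linear equation $\ddot\psi=(\max\{-s,h\}+\frac2{\sqrt\alpha}\dot B)\psi$. It explodes at the first zero of $\psi$, which is simple. Hence the path and the explosion time depend continuously on the value at time $-L$, and the convergence follows.

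Now let $h=-\infty$ and $X^\ell(-\ell)=+\infty$. By Sturm's oscillation theorem, $X^\ell$ has not exploded by time $s$ if and only if $-\partial^2-x+\frac2{\sqrt\alpha}\dot B_x$, with Dirichlet conditions on $(-\ell,s)$, has a positive lowest eigenvalue. Reflect and translate this interval onto $(0,\ell+s)$. The probability in question becomes the probability that the lowest Dirichlet eigenvalue of $-\partial^2+x+\frac2{\sqrt\alpha}B'_x$ on $(0,\ell+s)$ exceeds $s$. As $\ell\to\infty$, this eigenvalue converges to the one on $(0,\infty)$. For the oscillation theorem with a white noise potential, and for this convergence, see \cite[Section 3]{RRV}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Let $D:=N^{-1/2}\nabla_u$ be the scaled gradient on the unit sphere, at fixed $\BJ$. Let $D^*$ be its adjoint for $\pi_\gamma(\,\cdot\mid\BJ)$. By \eqref{eq:polar},
\begin{equation}\label{eq:Lpolar}
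2L_\beta=\frac1N\partial_\vt^2+\Xi\,\partial_\vt-\frac{D^*D}{\sin^2\vt},\qquad
\Xi:=F_\beta'+\frac{\gamma'\cdot V}{\sqrt N}-\frac2N\cot\vt .
\end{equation}
The next proposition nearly inverts $D^*D$ on the variables $V_k$. It holds for any mixture in $\mathcal G$, and its proof is deferred to Section \ref{sec:corr}. We write $\partial_l$ for the derivative in $\gamma_l$ at fixed $(u,\BJ)$.

\begin{prop}\label{prop:corr}
There is a smooth map $\sQ$ from $\mathcal G$ to the positive definite matrices with the following property. For each compact $\mathcal K\subset\mathcal G$, there are $\epsilon_0,C>0$ and a bounded function $\omega(t)\ge t$ on $(0,\epsilon_0]$ with $\omega(0+)=0$. For $2\le m\le\epsilon_0N$, there are smooth functions $\chi_k(\gamma,u,\BJ)$, $2\le k\le p$, such that for every $\gamma\in\mathcal K$, in the norm of $L^m(\pi_\gamma)$,
\begin{gather}
\|V_k\|+\|\chi_k\|+\|\partial_l\chi_k+\sqrt N\sQ_{kl}\|\le C\sqrt m,\qquad \|\partial_l\partial_{l'}\chi_k\|\le C\sqrt N,\label{eq:c1}\\
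\|D^*D\chi_k-V_k\|\le Cm/\sqrt N,\label{eq:c2}\\
\|\langle D\chi_k,D\chi_l\rangle-\sQ_{kl}\|\le\omega(m/N).\label{eq:c3}
\end{gather}
If all entries of $\BJ$ are at most $N$ in absolute value, then $\chi_k$ and its derivatives in $(\gamma,u)$ of order at most three are bounded by $e^{C\log^2N}$ on $\mathcal K$.
\end{prop}

Let $\mathcal K$ consist of all multiples, by scalars in $[0,1]$, of the compact set in Lemma \ref{lem:tap}(c). Define
\begin{equation}\label{eq:Gamma}
\Gamma(\beta,\vt):=1+\sin^2\vt\;\langle\gamma',\sQ(\gamma)\gamma'\rangle,\qquad \Gamma:=\Gamma(\beta_+,\vt_+).
\end{equation}
Since $\gamma_p'\ne0$, we have $\Gamma>1$.

At a given $\beta$, call $(\bx,\BJ)$ \emph{$m$-good} if each variable in \eqref{eq:c1}--\eqref{eq:c3} is, in absolute value, at most $e$ times the stated bound on its norm. Call it \emph{nearly $m$-good} if this holds with $3$ in place of $e$. By Markov's inequality,
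\begin{equation}\label{eq:notgood}
\pi_\gamma(\text{not $m$-good})\le Ce^{-m}.
\end{equation}
The next proposition says that the path remains nearly good, for a value of $m$ that grows with its distance from $\vt_+$. It is proved in Section \ref{sec:path}. Set $t_1:=t_+-r^{-2/5}$, so that $\delta=r^{3/5}$ at time $t_1$.

\begin{prop}\label{prop:path}
There are $K,\rho_\star>0$ such that, for all fixed $\epsilon,S>0$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] $|\vt_t-\vt_\star(\beta_t)|\le\epsilon\sqrt{\beta_t-\beta_+}$ for all $t\le t_1$.
\item[(b)] For every $\rho=2^jr^{3/10}\le\rho_\star$ with $j\in\{0,1,\ldots\}$, the pair $(\bx_t,\BJ)$ is nearly $KN\rho^3$-good at every time $t\in[t_1,t_++Sr^{-1/3}/\sa]$ such that $\sup_{t'\in[t_1,t]}|\vt_{t'}-\vt_+|\le\rho$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) follows from Proposition \ref{prop:path}(a). Part (c) follows from (b) and Lemma \ref{lem:riccati}. We prove (b) on the event of Proposition \ref{prop:path}, stopping all martingales at the first time its conclusion fails.

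\emph{Step 1: the corrected angle.} Fix $\rho$ as in Proposition \ref{prop:path}(b). Take the functions $\chi_k$ for $m=KN\rho^3$, and put
\[
\Theta:=\vt+\frac{\sin^2\vt}{\sqrt N\,\Gamma(\beta,\vt)}\,\gamma'\cdot\chi .
\]
At nearly $m$-good points, \eqref{eq:c1} and \eqref{eq:Gamma} give
\begin{equation}\label{eq:Theta}
|\Theta-\vt|\le C\rho^{3/2},\qquad \partial_\vt\Theta=\frac1{\Gamma(\beta,\vt)}+O(\rho^{3/2}),\qquad |\partial_\vt^2\Theta|+|\partial_\beta\Theta|\le C .
\end{equation}
By \eqref{eq:c2},
\[
\frac{D^*D\Theta}{\sin^2\vt}=\frac{\gamma'\cdot V}{\sqrt N\,\Gamma(\beta,\vt)}+O(\rho^3).
\]
Insert these into \eqref{eq:Lpolar}. The terms linear in $V$ cancel. At the times considered, $F'=O(\rho^2)$, $V/\sqrt N=O(\rho^{3/2})$ and $|\dot\beta|+1/N=O(\rho^3)$. So It\^o's formula and Lemma \ref{lem:tap}(b) yield
\begin{equation}\label{eq:sde}
d\Theta_t=\big[a_2(\vt_t-\vt_+)^2-a_1(\beta_t-\beta_+)+O(\rho^3)\big]dt+dM_t ,
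\end{equation}
where
\[
a_2:=\frac{p\sqrt{(p-2)/2}\,(1-y^2)}{2\Gamma},\qquad a_1:=\frac{a_2}{p\beta_+}.
\]
The martingale $M$ satisfies $N\,d[M]_t/dt=(\partial_\vt\Theta)^2+N|D\Theta|^2/\sin^2\vt$. By \eqref{eq:c3} this is bounded, and as $\rho\to0$,
\begin{equation}\label{eq:qv}
N\frac{d[M]_t}{dt}=\frac1{\Gamma^2}+\frac{\Gamma-1}{\Gamma^2}+o(1)=\frac1\Gamma+o(1).
\end{equation}

\emph{Step 2: the critical window.} Take $\rho=2^jr^{3/10}$ with a large fixed $j$. Put $\lambda:=(a_1a_2r)^{1/3}=\sa r^{1/3}$ and
\[
X^N_s:=-\frac{a_2}\lambda\big(\Theta_{t_++s/\lambda}-\vt_+\big).
\]
Replacing $\vt$ by $\Theta$ in \eqref{eq:sde} costs $O(\rho^{5/2})=O(r^{3/4})=o(\lambda^2)$. Hence, until $|\vt-\vt_+|$ reaches $\rho$,
\[
dX^N_s=\big(\max\{-s,h\}-(X^N_s)^2+o(1)\big)ds+dM^N_s .
\]
By \eqref{eq:qv},
\[
\frac{d[M^N]_s}{ds}=\frac{a_2^2(1+o(1))}{N\lambda^3\Gamma}=\frac{p\beta_+(1+o(1))}{\Gamma Nr}\longrightarrow\frac4\alpha .
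\]
Both error terms are uniform in $s$.

Time $t_1$ corresponds to $s=-\ell_N$, where $\ell_N=\sa r^{-1/15}\to\infty$. By Proposition \ref{prop:path}(a) and Lemma \ref{lem:tap}(b), $X^N_{-\ell_N}/\sqrt{\ell_N}\to1$ in probability. Apply the confinement property of \eqref{eq:confine}. Outside an event of probability $Ce^{-cL}+o(1)$, we get $X^N_s/\sqrt{|s|}\in[\frac12,2]$ on $[-\ell_N,-L]$. For $j$ large, $|\vt-\vt_+|$ does not reach $\rho$ during this period.

On $[-L,S]$, the increments of $M^N$ converge to those of $\frac2{\sqrt\alpha}B$. Until it hits $-R$, the process $X^N$ is bounded in probability, because its drift is bounded above. By continuity of the solution map, every subsequential limit solves \eqref{eq:riccati} until it hits $-R$, from a value in $[\frac12\sqrt L,2\sqrt L]$ at time $-L$. Let $L\to\infty$ and use Lemma \ref{lem:riccati}. Since $X$ almost surely enters $(-\infty,-R)$ as soon as it hits $-R$, the stopped process $X^N$ and its hitting time of $-R$ converge to those of $X$.

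Finally, $\rho^{3/2}=o(\lambda)$ and $\mathsf c=a_2/(\sa\sin\vt_+)$. So $X^N$ differs by $o(1)$ from the process in the statement, which proves the second assertion of (b).

\emph{Step 3: the macroscopic drop.} Let $\rho_i:=2^iR\lambda/a_2$ for $i\ge0$, and let $\tau_i$ be the first time at which $\vt_t-\vt_+=\rho_i$. By Step 2, $\lambda(\tau_0-t_+)$ converges in law to the hitting time of $-R$ by $X$. That time increases to $\zeta$ as $R\to\infty$, and $\tau\ge\tau_0$. It therefore suffices to show that $\lambda(\tau-\tau_0)$ is small on the event $\lambda(\tau_0-t_+)\in[-L,S-1]$, once $R$ is large given $L$ and $S$.

From time $\tau_i$, use Step 1 with the smallest admissible $\rho$ that is at least $4\rho_i$ and at least the value used in Step 2. There is a constant $c_1>0$ such that, if $\rho_i\le c_1$, then $\rho\le\rho_\star$ and, for large $N$, $|\Theta-\vt|\le\rho_i/20$. After decreasing $c_1$, the drift in \eqref{eq:sde} is also at least $a_2\rho_i^2/8$ while $\vt-\vt_+\in[\rho_i/2,2\rho_i]$. Here we used that $R^2$ is large compared with $\max\{L,h\}$.

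By Doob's inequality, $M$ moves by more than $\rho_i/10$ within time $16/(a_2\rho_i)$ with probability at most $C/(N\rho_i^3)$. If it does not, then $\vt-\vt_+$ reaches $2\rho_i$ within that time, without visiting $\rho_i/2$. Now sum over $i$. Outside an event of probability $C/(N\rho_0^3)\le C/R^3$, the angle reaches $\vt_++c_1$ by time $\tau_0+C/(R\lambda)$. This proves (b) with $\eta_\star:=q_+-\cos(\vt_++c_1)$.

\emph{Step 4: conditional laws.} Given $(\BJ,\bx_0)$, the probability of the event in Proposition \ref{prop:path} tends to one in probability. The processes $M$ remain martingales under this conditioning. Steps 1--3 use nothing else, so they also apply to the conditional laws.
\end{proof}

\subsection{Proof of Proposition \ref{prop:path}}\label{sec:path}

Let $\sM_\beta$ be the constant multiple of $e^{-2\beta H_\BJ(\bx)}d\bx\,\P(d\BJ)$ given by
\begin{equation}\label{eq:M}
\sM_\beta=e^{N[F_\beta(\vt)-F_\beta(\vt_\star(\beta))]}\,\frac{d\vt}{\sin^2\vt}\;\pi_{\gamma(\beta,\vt)}(du,d\BJ).
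\end{equation}
Write $\sM_\beta=\sM_{\beta,\BJ}(d\bx)\,\P(d\BJ)$. For each $\beta$, either $F'_\beta(\vt_\star)=0$ or $\vt_\star$ is locally constant. So the derivative in $\beta$ of the logarithm of the density is
\begin{equation}\label{eq:Y}
Y:=N\big[\partial_\beta F_\beta(\vt)-\partial_\beta F_\beta(\vt_\star)\big]+\sqrt N\,\gamma\cdot V/\beta .
\end{equation}
We first compare the initial law with $\sM_{\beta_0}$.

\begin{lem}\label{lem:Z}
W.h.p., $\sM_{\beta_0,\BJ}\big(|\vt-\vt_\star(\beta_0)|\le N^{-1/2}\big)\ge N^{-C}$.
\end{lem}

\begin{proof}
Fix $\gamma\in\mathcal K$. For $a\in[0,1]$, let $Z_a(\BJ)$ be the density of the $\BJ$-marginal of $\pi_{a\gamma}$ with respect to $\P$. Then $Z_0=1$ and
\[
\partial_a\log Z_a=\sqrt N\,\pi_{a\gamma}[\gamma\cdot V\mid\BJ]=:R_a .
\]
The variable $D^*D\chi_k$ has conditional mean zero given $\BJ$. So \eqref{eq:c2} gives $\|R_a\|_{L^m(\pi_{a\gamma})}\le C_1m$ for $2\le m\le\epsilon_0N$. With $m_a:=e^{4eC_1a}\log N$,
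\[
\E\big[|R_a|;\ |R_a|>eC_1m_a,\ Z_a\ge e^{-m_a/2}\big]\le eC_1m_ae^{-m_a/2}=o(1).
\]
Integrate over $a$ and apply Markov's inequality. W.h.p., up to the first $a$ at which $Z_a=e^{-m_a/2}$, we have
\[
-\log Z_a\le1+\int_0^aeC_1m_{a'}\,da'\le1+m_a/4 .
\]
Hence there is no such $a$, and $Z_1\ge N^{-C}$ w.h.p., uniformly in $\gamma\in\mathcal K$. By Fubini's theorem, w.h.p.\ this bound holds for at least half of the angles with $|\vt-\vt_\star|\le N^{-1/2}$. For these angles the exponent in \eqref{eq:M} is bounded.
\end{proof}

Let $\mathcal E_1$ be the event of Lemma \ref{lem:Z}. To follow the law during the heating we use an auxiliary vector field, an idea borrowed from the escorted simulations of \cite{VJ}. Write $\dv_\beta\bv:=\dv\bv-2\beta\langle\nabla H_\BJ,\bv\rangle$.

\begin{lem}\label{lem:L2}
Let $\bv_t$ be a smooth vector field on $\SN$, depending on $\BJ$ and piecewise continuously on $t$. Put
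\[
\Lambda_t:=|\bv_t|^2+|\dot\beta_tY-\dv_{\beta_t}\bv_t|,\qquad A_t:=\int_0^t\Lambda_{t'}(\bx_{t'})\,dt' .
\]
Then for every $t$ and every measurable set $\mathcal A$,
\[
\E\big[e^{-A_t};\ \mathcal E_1,\ (\bx_t,\BJ)\in\mathcal A\big]\le N^C\,\sM_{\beta_t}(\mathcal A)^{1/2}.
\]
\end{lem}

\begin{proof}
Fix $\BJ$. Let $\phi_t$ be the density of $\E[e^{-A_t};\,\bx_t\in\cdot\mid\BJ]$ with respect to $\sM_{\beta_t,\BJ}$. It solves $\partial_t\phi=L_{\beta_t}\phi-(\dot\beta Y+\Lambda)\phi$. With all integrals taken against $\sM_{\beta_t,\BJ}$,
\[
\frac d{dt}\int\phi^2=-\int|\nabla\phi|^2-\int(\dot\beta Y+2\Lambda)\phi^2 .
\]
Integration by parts gives
\[
-\int\phi^2\dv_\beta\bv=2\int\phi\langle\nabla\phi,\bv\rangle\le\int|\nabla\phi|^2+\int|\bv|^2\phi^2 .
\]
So $\int\phi_t^2$ does not increase. Its initial value is the inverse of the $\sM_{\beta_0,\BJ}$-mass of the band \eqref{eq:band}, and this inverse is at most $N^C$ on $\mathcal E_1$. Conclude by the Cauchy--Schwarz inequality in $(\bx,\BJ)$.
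\end{proof}

All the times we consider are $O(N)$. Fix a time grid of mesh $e^{-\log^3N}$ that contains the endpoints of the intervals used below. Let $\mathcal E\subset\mathcal E_1$ be the event on which, in addition, all entries of $\BJ$ are bounded by $N$ and the path moves by at most $e^{-\frac13\log^3N}$ between grid times. It holds w.h.p., since the drift is then polynomially bounded. By the last assertion of Proposition \ref{prop:corr}, on $\mathcal E$ a path that is $m$-good at a grid time is nearly $m$-good until the next one.

Let $m\ge N^{1/25}$, and let $\mathcal A_t$ be sets with $\sM_{\beta_t}(\mathcal A_t)\le e^{-m/2}$. By Lemma \ref{lem:L2} and a union bound,
\begin{equation}\label{eq:avoid}
\P\big(\mathcal E,\text{ and at some grid time both }A_t\le m/8\text{ and }(\bx_t,\BJ)\in\mathcal A_t\big)\le e^{-m/10}.
\end{equation}

\emph{Proof of (a).} We may assume $\epsilon<c_0/2$. On the tube of Lemma \ref{lem:tap}(a), the function
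\[
g(\vt):=\frac{\partial_\beta F_\beta(\vt)-\partial_\beta F_\beta(\vt_\star)}{F'_\beta(\vt)}
\]
is the ratio of the averages of $\partial_\beta F'$ and $F''$ between $\vt_\star$ and $\vt$. So it is smooth, with $|g|\le C\delta^{-1/2}$ and $|g'|\le C/\delta$.

Let $e_\vt$ be the unit vector in the direction of increasing $\vt$. For a value of $m$ chosen below, set
\[
\bv:=\dot\beta\sqrt N\Big[g\,e_\vt-\sin\vt\sum_k(\gamma_k/\beta-g\gamma_k')\,D\chi_k\Big]
\]
for $|\vt-\vt_\star|\le c_0\sqrt\delta/2$, and cut it off smoothly inside the tube. In the inner region,
\[
\dv_\beta\bv=\dot\beta\Big[g'+Ng\,\Xi+\sqrt N\sum_k(\gamma_k/\beta-g\gamma_k')\,D^*D\chi_k\Big].
\]
Compare this with \eqref{eq:Y}, using \eqref{eq:Lpolar}, \eqref{eq:c2} and \eqref{eq:c3}. At nearly $m$-good points of that region we get
\begin{equation}\label{eq:Lambda}
\Lambda\le C_2\,r\big[m\,\delta^{-1/2}+(1+Nr)/\delta\big].
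\end{equation}

Since $\delta^{-1/2}$ is integrable, we can split $[0,t_1]$ into a bounded number of consecutive intervals, on each of which $C_2r\int\delta^{-1/2}dt\le1/64$. On the $i$-th interval use $m_i:=2^iNr^{19/20}$. By \eqref{eq:rate}, $N^{1/25}\le m_i\le\epsilon_0N$ for large $N$. The last term of \eqref{eq:Lambda} integrates to $O(Nr\log(1/r))=o(m_i)$.

On the $i$-th interval, let $\mathcal A_t$ be the set of points with $|\vt-\vt_\star|\le\epsilon\sqrt\delta$ that either fail to be $m_i$-good or have $|\vt-\vt_\star|\ge\epsilon\sqrt\delta/2$. Since $\delta\ge r^{3/5}$, Lemma \ref{lem:tap}(a), \eqref{eq:notgood} and \eqref{eq:M} give
\[
\sM_{\beta_t}(\mathcal A_t)\le Ce^{-m_i}+Ce^{-c\epsilon^2Nr^{9/10}}\le e^{-m_i/2}.
\]
Work on $\mathcal E$, outside the events \eqref{eq:avoid}, and proceed by induction along the grid. As long as $A_t\le m_i/8$, the path avoids $\mathcal A_t$ at grid times. It therefore remains within $\epsilon\sqrt\delta$ of $\vt_\star$ and is nearly $m_i$-good. Then \eqref{eq:Lambda} gives
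\[
A_t\le m_{i-1}/8+m_i/64+o(m_i)<m_i/8 ,
\]
so the induction continues up to $t_1$. This proves (a). It also shows that $A_{t_1}\le CNr^{19/20}$ w.h.p.

\emph{Proof of (b).} After $t_1$ take $\bv=0$. Fix $\rho$ and let $m=KN\rho^3$. On the time interval of (b) we have $|\delta|\le\rho^2$, and $\beta$ varies by at most $2\rho^2$. Let $\mathcal A_t$ be the set of points with $|\vt-\vt_+|\le\rho$ that are not $m$-good. By Lemma \ref{lem:tap}(b), the exponent in \eqref{eq:M} is at most $CN\rho^3$ on this set. So $\sM_{\beta_t}(\mathcal A_t)\le e^{-m/2}$ when $K$ is large.

At nearly $m$-good points with $|\vt-\vt_+|\le\rho$, formula \eqref{eq:Y} gives $|Y|\le C(N\rho+\sqrt{Nm})$. As long as the path visits only such points,
\[
A_t\le CNr^{19/20}+CN\rho^3\big(1+\sqrt{K\rho}\,\big).
\]
Choose $K$ large. Then choose $\rho_\star$ small, with $K\rho_\star\le1$ and $K\rho_\star^3\le\epsilon_0$. The right side is now below $m/16$, so the induction of part (a) applies. A union bound in \eqref{eq:avoid} over the $O(\log N)$ values of $\rho$ finishes the proof. \qed

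\section{Proof of Proposition \ref{prop:corr}}\label{sec:corr}

In this section a \emph{graph} has finitely many vertices. Each vertex has a type $k\in\{2,\ldots,p\}$ and $k$ numbered slots. Some slots are matched in pairs, which are the \emph{edges}. The other slots are \emph{leaves}. Isomorphisms preserve types and slot numbers, so an isomorphism of connected graphs is determined by the image of one vertex.

We write $|G|$ for the number of vertices and $e(G)$ for the number of edges. A \emph{tree} is a connected graph without cycles. The one-vertex tree of type $k$ is denoted $\star_k$. A \emph{rooted} graph has one distinguished unmatched slot, which is not counted as a leaf.

\subsection{A spectral gap on trees}

Let $\mathcal B'$ be the set of rooted trees up to isomorphism. Let $\mathcal B:=\mathcal B'\cup\{\circ\}$, where $\circ$ stands for a bare leaf. Elements of $\mathcal B$ are called \emph{branches}. An element of $\mathcal B'$ can be written uniquely as $(k,j;b_1,\ldots,b_{k-1})$. Its root is slot $j$ of a vertex of type $k$, and the branches $b_i$ hang from the other slots. The depth of $\circ$ is zero, and the depth of this element is one more than the largest depth of the $b_i$.

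For $b\in\mathcal B'$ and $b'\in\mathcal B$, let $(b,b')$ be the tree obtained by hanging $b'$ from the root of $b$. Such pairs correspond to trees with one marked slot, up to isomorphism.

For functions on isomorphism classes of trees, put
\[
\langle f,f'\rangle:=\sum_\st\frac{f(\st)f'(\st)}{|\Aut\st|},\qquad
\|f\|_\circ^2:=\sum_\st\frac{\ell(\st)f(\st)^2}{|\Aut\st|},
\]
where $\ell(\st)\ge2$ is the number of leaves. For finitely supported $\nu\in\ell^2(\mathcal B)$, let $f(b,\nu):=\sum_{b'}\nu(b')f((b,b'))$. Define $\Phi(\nu)$ by
\[
\Phi(\nu)(k,j;b_1,\ldots,b_{k-1}):=\gamma_k\prod_i\nu(b_i),\qquad \Phi(\nu)(\circ):=0 .
\]
Then $|\Phi(\nu)|^2=\xi_\gamma'(|\nu|^2)$. Identify $\circ$ with its indicator. The operator that will describe $D$ is
\begin{equation}\label{eq:sD}
\sD f(b)=\sD_\gamma f(b):=f\big(b,\ \circ-\Phi(\circ)\big),\qquad b\in\mathcal B' .
\end{equation}
We write $|\sD f|$ for the norm in $\ell^2(\mathcal B')$.

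\begin{lem}\label{lem:gap}
Uniformly in $\gamma\in\mathcal K$, we have $c\|f\|_\circ\le|\sD f|\le C\|f\|_\circ$ for all finitely supported $f$.
\end{lem}

\begin{proof}
Fix $f$ and define a seminorm by $[\nu]^2:=\sum_{b\in\mathcal B'}f(b,\nu)^2$. Automorphisms act freely on slots, so $[\circ]=\|f\|_\circ$. Also $[\circ-\Phi(\circ)]=|\sD f|$. We need two inequalities.

First, if $\nu$ is supported on branches of depth at most $i$, then
\begin{equation}\label{eq:g1}
[\nu]^2\le2(i+1)\,|\nu|^2\,[\circ]^2 .
\end{equation}
By Cauchy--Schwarz, it suffices to show that at most $2\ell(\st)$ slots of a tree $\st$ have a hanging branch of any given depth. Fix a base vertex. Consider first the slots pointing away from it. Those of equal depth have disjoint hanging branches, each containing a leaf. Next, every other vertex has one slot pointing towards the base. Its depth strictly increases from a vertex to its descendants. So the vertices with equal depth have disjoint sets of descendants, each carrying a leaf. This proves \eqref{eq:g1}. Taking $\nu=\circ-\Phi(\circ)$ gives the upper bound of the lemma.

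Second, if $|\nu|,|\nu'|\le1$, then
\begin{equation}\label{eq:g2}
[\Phi(\nu)-\Phi(\nu')]\le\sum_kk(k-1)|\gamma_k|\;[\nu-\nu'] .
\end{equation}
To see this, fix $(k,j)$ and replace $\nu$ by $\nu'$ one slot at a time. The tree $(b,(k,j;b_1,\ldots,b_{k-1}))$ equals $(\tilde b,b_i)$, where $\tilde b$ is rooted at the slot of $b_i$. The branch $\tilde b$ determines $b$ and $(b_l)_{l\ne i}$. Apply Cauchy--Schwarz in $(b_l)_{l\ne i}$ and sum over $b$. This bounds the seminorm of each term by $|\gamma_k|[\nu-\nu']$.

Now let $\nu_0:=\circ$, $t_0:=1$ and
\[
t_{i+1}:=\frac{\xi'_\gamma(t_i)}{1+\xi'_\gamma(t_i)},\qquad \nu_{i+1}:=t_{i+1}\circ+\,(1-t_{i+1})\Phi(\nu_i).
\]
By induction, $|\nu_i|^2=t_i$ and $\nu_i$ is supported on depths at most $i$. For some $\varrho<1$ we have $\xi'_\gamma(t)\le\varrho t/(1-t)$ on $\mathcal K$. So the ratio $t_i/(1-t_i)$ shrinks by the factor $\varrho$ at each step $i\ge1$. Fix $i$ with $2(i+1)t_i\le1/4$. Then $[\nu_i]\le\frac12[\circ]$ by \eqref{eq:g1}.

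On the other hand,
\[
\circ-\nu_{j+1}=(1-t_{j+1})\big[(\circ-\Phi(\circ))+(\Phi(\circ)-\Phi(\nu_j))\big].
\]
So \eqref{eq:g2} gives $[\circ-\nu_i]\le C|\sD f|$. Hence $[\circ]\le2[\circ-\nu_i]\le2C|\sD f|$.
\end{proof}

By the Lax--Milgram theorem there is a unique $f_k$, with $\|f_k\|_\circ<\infty$, such that $\langle\sD f_k,\sD f\rangle=f(\star_k)$ for all finitely supported $f$. In other words, $\sD^*\sD f_k=1_{\star_k}$. Define
\[
\sQ_{kl}:=\langle\sD f_k,\sD f_l\rangle=f_k(\star_l).
\]
This matrix is positive definite, and
\begin{equation}\label{eq:Qvar}
\langle a,\sQ a\rangle=\sup_f\Big\{2\sum_ka_kf(\star_k)-|\sD f|^2\Big\},
\end{equation}
the supremum being over finitely supported functions on trees.

The solution decays exponentially, by the Combes--Thomas argument \cite{CT}. From \eqref{eq:sD},
\[
\sD_\gamma(e^{a|\cdot|}f)=e^{a|\cdot|}\,\sD_{e^a\gamma}f .
\]
By Lemma \ref{lem:gap} and \eqref{eq:g1}, the form $\langle\sD_{e^{-a}\gamma}\tilde f,\sD_{e^a\gamma}f\rangle$ is bounded and coercive for $\|\cdot\|_\circ$ when $a>0$ is small. Let $\tilde f$ represent the functional $f\mapsto e^af(\star_k)$ in this form. Then $e^{-a|\cdot|}\tilde f$ solves the equation of $f_k$, so it equals $f_k$.

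The form is polynomial in $\gamma$. Hence $\tilde f$ and $\sQ$ are smooth in $\gamma$. Writing $f^{(n)}$ for the restriction of $f$ to trees with $n$ vertices, we obtain
\begin{equation}\label{eq:decay}
\|f_k^{(n)}\|_\circ\le Ce^{-cn}
\end{equation}
on $\mathcal K$. The same holds for the derivatives of $f_k$ in $\gamma$ of order at most three.

\subsection{Moments of graph polynomials}

Let $P:=I-uu^{\mathsf T}$ on $\R^{N-1}$. Given a graph $G$, put $W_k$ at each vertex of type $k$, $u$ at each leaf and $P$ on each edge, and contract all indices. This gives a homogeneous polynomial in $W$. Let $\wick G$ be its Wick ordering, that is, its projection on the Gaussian chaos of degree $|G|$. For a rooted graph we also put $P$ at the root and obtain a vector orthogonal to $u$. Set
\[
T_G:=N^{-e(G)/2}\,\wick G\quad\text{($G$ unrooted)},\qquad U_G:=N^{-(e(G)+1)/2}\,\wick G\quad\text{($G$ rooted)} .
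\]
Let $\ord G$ be the number of components of $G$ plus its number of independent cycles. Trees have order one. Adding or deleting an edge changes the order by one.

\begin{lem}\label{lem:moment}
For each integer $\mathsf o\ge1$ there is $C=C(p,\mathsf o)$ with the following property. Let $m\ge2$ and $Cn^Cm\le N$. Let $a=(a_G)$ be indexed by pairwise non-isomorphic graphs with at most $n$ vertices and order at most $\mathsf o$. Then, in the unrooted and rooted cases respectively,
\[
\Big\|\sum_Ga_GT_G\Big\|_{L^m}\le Cn^Cm^{\mathsf o/2}|a|,\qquad
\Big\|\,\Big|\sum_Ga_GU_G\Big|\,\Big\|_{L^m}\le Cn^Cm^{(\mathsf o-1)/2}|a| ,
\]
where $|a|$ is the $\ell^2$ norm.
\end{lem}

\begin{proof}
We may take $m$ even. The proof of the first bound also allows vertices of type one, carrying an independent standard Gaussian vector $W_1$. Attaching such a vertex at the root turns $U_G$ into $\langle U_G,W_1\rangle$, which is of the form $T_{G'}$ with $\ord G'=\ord G$. Since $\E\langle U,W_1\rangle^m=(m-1)!!\,\E|U|^m$, the second bound follows from the first.

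By Wick's formula, $\E\prod_{i\le m}T_{G_i}$ is a sum over pairings of all the vertices. Paired vertices have the same type and lie in different factors, and their slots are identified. As $Pu=0$, only pairings that identify leaves with leaves contribute. The edges then link up into closed loops. Each loop has at least two edges and contributes $\operatorname{tr}P\le N$.

Call an edge \emph{defective} if its loop has at least three edges. Suppose that $G_i$ has $d_i$ defective edges. Let $d=\sum_id_i$, and let $\lambda\le d/3$ be the number of loops they form. With $M:=mn\le N$, the weight of the pairing is at most
\begin{equation}\label{eq:weight}
N^{\lambda-d/2}\le(M/N)^{d/6}M^{\lambda-d/2}.
\end{equation}

\emph{Encoding.} Deleting the defective edges cuts each $G_i$ into connected \emph{pieces}. Call the freed slots \emph{ports}. The pairing maps non-defective edges to non-defective edges. So it matches each piece isomorphically, ports to ports, with a piece of another factor.

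Call the isomorphism class of a piece, with its ports marked, its \emph{shape}. Number the ports of one representative of each shape. For each graph with a chosen set of edges to delete, number the pieces and identify each of them with its representative. This produces a list of shapes and a \emph{skeleton} $S_i$. The skeleton is the graph whose numbered vertices are the pieces, whose numbered slots are the ports, and whose edges are the $d_i$ deleted edges. The skeleton and the shapes determine $G_i$. There are at most $n(pn^2)^{2d_i}$ possible skeletons.

A pairing induces a \emph{pattern}. This is a matching of the vertices of $S_1,\ldots,S_m$, together with a bijection between the ports of each matched pair. The skeletons and the pattern determine $\lambda$. There are at most $d+\mathsf om$ pieces in total. Given the graphs and their defective edges, at most $n^{d+\mathsf om}$ pairings induce the same pattern.

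\emph{The sum over shapes.} Fix the skeletons and the pattern. For a list of shapes, let $\mathsf A_i$ be the sum of $|a_G|$ over the graphs and edge sets that produce $S_i$ and this list. A graph has at most $(pn)^{d_i}$ sets of $d_i$ edges. So $\mathsf A_i$, as a function of the list, has $\ell^2$ norm at most $(pn)^{d_i}|a|$. The common shape of a matched pair is an argument of exactly two of the functions $\mathsf A_i$. By repeated use of Cauchy--Schwarz,
\[
\sum_{\text{shapes}}\prod_i\mathsf A_i\le(pn)^d|a|^m .
\]

\emph{The sum over patterns.} We bound it by a Gaussian moment in dimension $M$. For $j\ge0$, take a $j$-tensor on $\R^M$ with i.i.d.\ standard Gaussian entries, independently for different $j$. Let $\mathsf X_j$ be $\sqrt{j!}$ times its symmetrization. Let $S_i(\mathsf X)$ be the contraction of $S_i$ with $\mathsf X_j$ at each vertex with $j$ ports, and the identity on each edge. In Wick's formula for $\E\prod_iS_i(\mathsf X)$, all terms are nonnegative, and each pattern appears with weight $M^\lambda$. Hence
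\[
\sum_{\text{patterns}}M^\lambda\le\E\prod_iS_i(\mathsf X).
\]

Let $S_i$ have $\mathsf c_i$ components and $\mathsf u_i$ independent cycles. It is a contraction of $G_i$, so $\mathsf c_i+\mathsf u_i\le\mathsf o$. It has $d_i+\mathsf c_i-\mathsf u_i$ vertices. Fix the indices on $\mathsf u_i$ edges whose removal leaves a forest, and contract that forest from its extremities. This shows that $|S_i(\mathsf X)|$ is at most $M^{\mathsf u_i}$ times the product of the injective norms of its tensors.

By a net argument and Gaussian concentration, the injective norm of $\mathsf X_j$ has $L^M$ norm at most $C(j+1)\sqrt{j!\,M}$. There are at most $M$ vertices in total. Each has $j\le pn$, and the numbers $j$ sum to $2d$. H\"older's inequality therefore gives
\[
\sum_{\text{patterns}}M^{\lambda-d/2}\le(Cn)^{C(d+m)}\prod_iM^{\mathsf u_i+(\mathsf c_i-\mathsf u_i)/2}\le(Cn)^{C(d+m)}M^{\mathsf om/2}.
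\]

Combining these bounds with \eqref{eq:weight},
\[
\E\Big(\sum_Ga_GT_G\Big)^m\le|a|^m(Cn)^{Cm}M^{\mathsf om/2}\Big(\sum_{j\ge0}\big[(Cn)^C(M/N)^{1/6}\big]^j\Big)^m .
\]
If the constant in the hypothesis is large enough, the series is at most $2$.
\end{proof}

\begin{lem}\label{lem:gram}
For fixed $b,b'\in\mathcal B'$, and $m\ge2$ with $m/N$ small enough,
\[
\big\|\langle U_b,U_{b'}\rangle-1_{\{b=b'\}}\big\|_{L^m}\le C_{b,b'}\sqrt{m/N}.
\]
\end{lem}

\begin{proof}
By the product formula for Wick polynomials, $\langle U_b,U_{b'}\rangle$ is a sum over partial pairings of vertices of $b$ with vertices of $b'$, inside the tree $(b,b')$. Each pair is deleted, and the edges at corresponding slots are spliced. Suppose that $j$ pairs produce $\lambda$ closed loops and a graph $G$ with $\mathsf c$ components and $\mathsf u$ independent cycles. Then $e(G)=|b|+|b'|-2j-\mathsf c+\mathsf u$. So the coefficient of $T_G$ is at most $N^{\lambda-j+(\mathsf u-\mathsf c)/2}$.

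A contraction identifies two vertices and then splits the merged vertex. It thus raises the number of independent cycles, closed loops included, by at most one. Hence $\lambda+\mathsf u\le j$, and the coefficient is at most $N^{-(\ord G)/2}$. By Lemma \ref{lem:moment}, the terms with nonempty $G$ are $O(\sqrt{m/N})$ in $L^m$.

In a complete pairing there are $2j-1$ edges, and only the edge joining the roots can form a loop by itself. So $\lambda=j$ requires that it does, and that every other loop has two edges. This means that the pairing is the unique isomorphism of $b$ onto $b'$. That term is $1+O(1/N)$, and the other complete pairings are $O(1/N)$.
\end{proof}

\subsection{Construction of the corrector}

We compute $D$ and $D^*$ in the coordinates $(u,W)$, in which $\pi_\gamma$ is a product measure. Since $W_k=J_k-\sqrt N\gamma_ku^{\otimes k}$,
\[
D=N^{-1/2}\nabla_u^W-\mathfrak a,\qquad D^*=-N^{-1/2}\dv_u^W-\mathfrak a^* .
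\]
Here $\nabla_u^W$ and $\dv_u^W$ are taken at fixed $W$. For $e\perp u$, the operator $\langle e,\mathfrak a\rangle$ differentiates in $W$ along the direction whose $k$-th component is $\gamma_k\sum_ju^{\otimes(j-1)}\otimes e\otimes u^{\otimes(k-j)}$. Derivatives commute with Wick ordering. The creation operator $\mathfrak a^*$ multiplies by the corresponding linear form inside the Wick ordering.

The derivative of $u$ along $e$ is $e$, and that of $P$ is $-eu^{\mathsf T}-ue^{\mathsf T}$. Since $Pu=0$, the operator $\mathfrak a$ acts only on vertices with exactly one edge. For finitely supported functions, write
\[
T(f):=\sum_\st\frac{f(\st)}{|\Aut\st|}T_\st,\qquad U(g):=\sum_{b\in\mathcal B'}g(b)U_b .
\]
The derivatives of leaves and the operator $\mathfrak a$ give the two terms of \eqref{eq:sD}. Thus
\begin{equation}\label{eq:DT}
DT(f)=U(\sD f)-N^{-1/2}\sum_\st\frac{f(\st)}{|\Aut\st|}\sum_GU_G .
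\end{equation}
In the last sum, $G$ is obtained from $\st$ by deleting an edge and making one of its two slots the root. These graphs have order two.

On the unit sphere of $\R^{N-1}$ we have $\dv(P\psi)=\operatorname{tr}(P\nabla\psi)-(N-2)\langle u,\psi\rangle$. So for a rooted graph $G$,
\begin{equation}\label{eq:DU}
D^*U_G=\frac{N-2}N\,T_{G^\circ}-\sum_{k,j}\gamma_kT_{G^{k,j}}-\frac1{\sqrt N}\sum_{G'}T_{G'}+\frac1N\sum_{G''}T_{G''}.
\end{equation}
The graphs here are obtained from $G$ as follows.
\begin{itemize}
\item In $G^\circ$ the root becomes a leaf.
\item In $G^{k,j}$ the root is joined to slot $j$ of a new vertex of type $k$.
\item In $G'$ the root is joined to a leaf.
\item In $G''$ an edge is deleted, and the root is joined to one of its two slots.
\end{itemize}
Compared with $G$, their orders are larger by at most $0$, $0$, $1$ and $2$ respectively. For $U(g)$, the first two terms of \eqref{eq:DU} sum to $T(\sD^*g)$, once the factor $(N-2)/N$ is replaced by one.

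Let $f$ be supported on trees with $n$ vertices. By \eqref{eq:DT} and \eqref{eq:DU}, the difference $D^*DT(f)-T(\sD^*\sD f)$ is a combination of terms $N^{-j/2}T_G$ with $1\le j\le3$, $\ord G\le j+1$ and $|G|\le n+1$. Each $G$ arises from a tree by a bounded number of the operations above. So each tree yields at most $Cn^C$ graphs, and each graph comes from at most $Cn^C$ trees. The coefficients therefore have $\ell^2$ norm at most $Cn^C\|f\|_\circ$.

When $Cn^Cm\le N$, Lemma \ref{lem:moment} now gives, in $L^{2m}(\pi_\gamma)$,
\begin{equation}\label{eq:four}
\begin{gathered}
\|T(f)\|\le Cn^C\sqrt m\,\|f\|_\circ,\qquad \big\||U(\sD f)|\big\|\le Cn^C\|f\|_\circ,\\
\big\||DT(f)-U(\sD f)|\big\|\le Cn^C\sqrt{m/N}\,\|f\|_\circ,\\
\|D^*DT(f)-T(\sD^*\sD f)\|\le Cn^C\frac m{\sqrt N}\|f\|_\circ .
\end{gathered}
\end{equation}

Let $n_\star:=\lfloor C_3\log(N/m)\rfloor$ with $C_3$ large, and define
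\[
\bar f_k:=\sum_{n\le n_\star}f_k^{(n)},\qquad \chi_k:=T(\bar f_k).
\]
For $\epsilon_0$ small, the condition $Cn^Cm\le N$ holds for all $n\le n_\star+1$. By \eqref{eq:decay}, the bounds \eqref{eq:four} for $f_k^{(n)}$ can be summed over $n$.

The function $\sD^*\sD\bar f_k-1_{\star_k}$ is supported on trees with $n_\star$ or $n_\star+1$ vertices, and its norm is at most $Ce^{-cn_\star}$. For $C_3$ large, its image under $T$ is $O(m/\sqrt N)$ in $L^m$. Since $T(1_{\star_k})=V_k$, this proves \eqref{eq:c2}.

If $|\st|\ge2$, every vertex of $\st$ has an edge. So $T_\st$ is unchanged when $W_k$ is shifted along $u^{\otimes k}$, and as a function of $(u,\BJ)$ it does not depend on $\gamma$. Also $\partial_lV_k=-\sqrt N\,1_{\{k=l\}}$. Therefore
\[
\partial_l\chi_k=T(\partial_l\bar f_k)-\sqrt N\,\sQ_{kl}.
\]
Differentiating once more, and using \eqref{eq:decay} and \eqref{eq:four}, proves \eqref{eq:c1}.

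By \eqref{eq:four}, the left side of \eqref{eq:c3} is bounded. For fixed $n_0$ and small $m/N$, the field $D\chi_k$ is within $Ce^{-cn_0}+C\sqrt{m/N}$ of $U(\sD\sum_{n\le n_0}f_k^{(n)})$ in $L^{2m}$. Lemma \ref{lem:gram} then bounds the left side of \eqref{eq:c3} by $Ce^{-cn_0}+C(n_0)\sqrt{m/N}$. As $n_0$ is arbitrary, \eqref{eq:c3} follows.

Finally, $\chi_k$ involves at most $C^{n_\star}$ trees, with $n_\star\le C\log N$. Each Wick polynomial expands into at most $N^{Cn_\star}$ monomials of degree $O(n_\star)$ in $(u,W)$. This gives the crude bound $e^{C\log^2N}$ and completes the proof. \qed

\section{Critical points and other initial conditions}\label{sec:crit}

For an interval $I$, let $\mathscr C_N(I)$ be the set of critical points of the unconditioned field with $E_\bs\in I$. We use the following known facts, all for $p\ge3$.
\begin{enumerate}
\item[(F1)] Conditionally on $\CP(E',\bs)$, the variable $\mathsf d:=|\det\nabla^2H_\BJ(\bs)|$ satisfies $\E\,\mathsf d^2\le C(\E\,\mathsf d)^2$. This is uniform for $E'$ in intervals shrinking to any $E>E_\infty$. See \cite[Corollary 23]{S1} and its use in \cite[Section 5]{DS}.
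\item[(F2)] For $E\in(E_\infty,E_0)$, the ratio of $\#\mathscr C_N([E,\infty))$ to its mean tends to one in probability \cite{S1}. The exponential growth rate of that mean is strictly decreasing in $E$ \cite{ABC}.
\item[(F3)] There are $e_N=E_0+O(N^{-1}\log N)$ with the following properties \cite{SZ}. For each fixed $i$, the variable $N(E_\bs-e_N)$ at the $i$-th deepest critical point is tight. For each fixed $L$, the mean of $\#\mathscr C_N([e_N-L/N,e_N+L/N])$ is bounded.
\item[(F4)] Let $\beta_0$ be large, and let $k_N,\ell_N\to\infty$. Around each of the $k_N$ deepest critical points, take the band of half-width $\ell_NN^{-1/2}$ at overlap $q_\star(\beta_0)$, evaluated at $E_0$. The $\mu_{\beta_0}$-mass of the union of these bands tends to one in probability \cite[Theorem 1]{S2}.
\end{enumerate}

\subsection*{Proof of Theorem \ref{thm:uncond}}
Given $(\BJ,\bs,\bx_0)$, consider the L\'evy distance between $\TW_\alpha$ and the law of $\sa\,r^{-2/3}(\beta_\tau-\beta_+(E_\bs))$. Let $g(\BJ,\bs)\in[0,1]$ be its average over $\bx_0$ drawn from $\mu^\bs_{\beta_0}$. Let $I_N$ be intervals shrinking to $E$. Theorem \ref{thm:main} holds along every sequence $E_N\to E$, so
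\[
\sup_{E'\in I_N}\E[g^2\mid\CP(E',\bs)]\to0 .
\]
By the weighted Kac--Rice formula \cite[Chapter 6]{AW} and rotation invariance, there is a measure $\mathsf n_N$, not depending on $g$, such that
\[
\E\sum_{\bs\in\mathscr C_N(I_N)}g(\BJ,\bs)=\int_{I_N}\E[\mathsf d\,g\mid\CP(E',\bs)]\,\mathsf n_N(dE').
\]
The formula identifies two finite measures on the finite dimensional space of pairs $(\BJ,\bs)$, so it holds for measurable $g$. By Cauchy--Schwarz and (F1),
\begin{equation}\label{eq:KR}
\E\sum_{\bs\in\mathscr C_N(I_N)}g(\BJ,\bs)=o\big(\E\,\#\mathscr C_N(I_N)\big).
\end{equation}

For (a), take $I_N=[E,E+\epsilon_N]$ with $\epsilon_N\to0$ slowly. By (F2), the chosen point belongs to $\mathscr C_N(I_N)$ w.h.p. By (F2) and \eqref{eq:KR}, the value of $g$ at that point tends to zero in probability.

For (b), take $I_N=[e_N-L/N,e_N+L/N]$. By (F3) and (F4), $\bs$ exists and belongs to $\mathscr C_N(I_N)$, outside an event whose probability vanishes as $N\to\infty$ and then $L\to\infty$. The restriction of $\mu_{\beta_0}$ to the points $\bx_0$ that select a given $\bs$ is dominated by $\mu^\bs_{\beta_0}$. So the mean L\'evy distance on the remaining event is at most the left side of \eqref{eq:KR}, which is $o(1)$ by (F3). It remains to note that $\beta_+(E_\bs)-\beta_+(E_0)=O(N^{-1}\log N)=o(r^{2/3})$. \qed

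\subsection*{Proof of Proposition \ref{prop:start}}
By \eqref{eq:polar}, the Hessian $\nabla^2H_\BJ(\bs)$ is a shifted GOE matrix. Its least eigenvalue tends to $pE-2\kappa>0$. The injective norms of the $J_k$ are $O(\sqrt N)$ w.h.p. Hence there is a fixed $\vt_1\in(0,\pi/2)$ such that, w.h.p., $\nabla^2H_\BJ\ge c$ on the cap $\{\vt\le\vt_1\}$.

In this cap the drift of $\vt_t$ is at most $\frac12\cot\vt-c\beta_0\vt$, and its noise has variance $1/N$ per unit time. For large $\beta_0$ the drift is below $-1$ on $[\vt_1/2,\vt_1]$, and $\vt_\star(\beta_0)<\vt_1$. Take $q_o:=\cos(\vt_1/2)$. Then w.h.p.\ the path stays in the cap for time $\log^2N$, and so it agrees with the diffusion reflected at the boundary.

The cap is convex, and the Bakry--\'Emery curvature on it is bounded below by a positive constant. This has two standard consequences \cite[Chapter 3]{W}. First, the restriction $\mu'$ of $\mu_{\beta_0}$ to the cap, normalized, satisfies a Poincar\'e inequality with a constant independent of $N$. Second, by the log-Harnack inequality, the reflected diffusion at time $t\ge1$ is within total variation $C\sqrt Ne^{-ct}$ of $\mu'$, from any starting point.

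It remains to show that $\mu'$ concentrates on the band \eqref{eq:band}. Call the middle half of the band its core, and the rest its shell. By \eqref{eq:M} and Lemma \ref{lem:tap}(a), the shell has $\sM_{\beta_0}$-mass at most $e^{-c\log^2N}$. So Lemma \ref{lem:Z} and Markov's inequality give $\mu'(\text{shell})/\mu'(\text{core})\to0$ in probability. Apply the Poincar\'e inequality to a $1$-Lipschitz function that equals one on the core and zero off the band. This gives
\[
\mu'(\text{core})\,\big(1-\mu'(\text{band})\big)\le C\mu'(\text{shell}).
\]
Hence $\mu'(\text{band})\to1$ in probability. \qed

\end{document}
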